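\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\Box$\par\medskip}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{Solving Zero-sum Games from Approximate Best Responses:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Hellerstein, Lidbetter and Pirutinsky. It concerns a zero-sum game with positive payoffs, in which the maximizer has $n$ pure strategies and an oracle finds $\alpha$-approximate best responses for the minimizer. The theorem says that $\alpha(1+\varepsilon)$-optimal strategies for both players can be computed in polynomial time. In place of multiplicative weights we use $n$ integer counters and one invariant: the sum of the reciprocals of the counters never increases. The invariant is adapted from the barrier method of Batson, Spielman and Srivastava, and is verified in two lines of algebra. The proof also gives a better bound. One run of $n\lceil 5/\varepsilon\rceil^2$ rounds yields both strategies, where the original analysis used $O(\alpha n\ln n/\varepsilon^2)$ rounds.
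\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose two players take part in a finite zero-sum game with positive payoffs $C(i,j)$. Player~I picks one of $n$ rows $i$ and wants the payoff to be large. Player~II picks a column $j$ and wants it to be small. The columns may be too numerous to list, as happens in search games, where a row is a hiding place and a column is an order of search. We therefore reach them only through an oracle. Given a mixed strategy of Player~I, the oracle names a column whose expected payoff is at most $\alpha$ times the least possible.

\citet[Theorem~2]{HLP} showed that such an oracle is enough to solve the game for both players within a factor $\alpha(1+\varepsilon)$, using a polynomial number of queries that does not depend on the payoffs. This is the theorem behind their main algorithm, and our purpose is to give it a simpler proof. We obtain the full statement, with fewer queries and with no dependence of their number on $\alpha$. The only outside fact used in the proof is that a finite zero-sum game has a value and optimal strategies.

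\subsection{Example: A Cheap Box and an Expensive Box}
\label{sec:example}

A small search game shows where the difficulty lies. Player~I hides in one of two boxes, which cost $1$ and $M\ge 1$ to open. Player~II chooses the order in which to open them. She pays her total cost up to the moment of discovery, divided by the cost of the box containing the Hider. With the cheap box as the first row, and the order that starts with it as the first column, the matrix is
\[
\begin{pmatrix} 1 & M+1\\ 1+1/M & 1\end{pmatrix}.
\]
The value is at most $2$, while the largest payoff is $M+1$. An error equal to a small fraction of the largest payoff can therefore dwarf the value. Similarly, one appearance of the second column can spoil an equally weighted average of the oracle's answers. An algorithm should give such a column little weight, and its analysis must then show that these small weights do not stall progress.

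\subsection{Overview of Paper}
\label{sec:overview}

The usual approach is by {\em multiplicative weights}; see the survey of \citet{AHK}. \citet{FS} used it to solve games within an additive error. \citet{Young} treated packing problems with approximate oracles, and \citet{GK} used variable step sizes to make the number of rounds independent of the magnitude of the data. \citet{HLP} combine the update rule of Garg and K\"onemann with an analysis in the style of Freund and Schapire. Proofs of this kind bound the total weight from above by an exponential, bound each weight from below by another, and compare the logarithms. This leaves an error term involving $\ln n$. The algorithm must run until that term is negligible, and a further counting argument bounds the number of rounds this takes.

Other potentials have also been used. With a logarithmic potential, \citet{JZ} solve a generalization of Player~II's problem in $O(n(\ln n+\varepsilon^{-2}\ln\varepsilon^{-1}))$ calls to an approximate oracle. The recent algorithm of \citet{DK} has a better dependence on $\varepsilon$, but it multiplies vectors by the whole payoff matrix, which is not available here.

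After fixing notation in Section~\ref{sec:prelim}, we take a {\em barrier} approach in Section~\ref{sec:barrier}, which contains the entire proof. Here the number of rounds is fixed in advance. There are no exponential or logarithmic estimates, no stopping rule to analyze, and no separate argument for Player~I.

The barrier is not new. It is the upper barrier introduced by \citet{BSS} to sparsify graphs, and \citet{ALO} related their method to regret minimization. The inductive step of our Lemma~\ref{lem:barrier} is a diagonal case of Lemma~19 of \citet{CHS}, which extends Lemma~3.3 of \citet{BSS}. Our bound on the sum of the prices has a counterpart in the proof of Lemma~3.5 of the latter paper. Those authors maintain an upper and a lower barrier, and scan an explicit list for a term that respects both. What we add is the observation that the coefficients in the upper barrier condition can be played as a strategy of Player~I. The oracle then supplies the term, no lower barrier is needed, and the best query is itself approximately optimal. We prove the inequality we need directly, one row at a time. The form of our output, a weighted average of the answers together with the best query, follows \citet{GK} and \citet{HLP}.

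Section~\ref{sec:app} records a consequence for search games. We do not revisit the ellipsoid theorem of \citet[Theorem~1]{HLP}, a separate result that attains the factor $\alpha$ with a number of queries depending on the payoffs.

\section{Preliminaries}
\label{sec:prelim}

For mixed strategies $\bx$ and $\by$, we write $C(\bx,j)$, $C(i,\by)$ and $C(\bx,\by)$ for expected payoffs. The value of the game is $V^*$, and $\bx^*,\by^*$ are optimal strategies, so that
\begin{equation}
C(\bx,\by^*)\le V^*\le C(\bx^*,\by)\quad\text{for all }\bx,\by. \label{eq:value}
\end{equation}
For $\beta\ge1$, a strategy of Player~I is {\em $\beta$-optimal} if it secures at least $V^*/\beta$, and a strategy of Player~II is $\beta$-optimal if it concedes at most $\beta V^*$.

Let $\alpha\ge1$. An {\em $\alpha$-approximate best response oracle} maps each $\bx$ to a column $j_\alpha(\bx)$ with
\begin{equation}
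C(\bx,j_\alpha(\bx))\le\alpha\, C(\bx,\by)\quad\text{for all }\by. \label{eq:oracle}
\end{equation}
Our computational assumptions are those of \citet{HLP}. An oracle call takes time polynomial in $n$, and so does the evaluation of one payoff $C(i,j)$. A mixed strategy is stored by listing its non-zero probabilities.

\section{Barrier Approach}
\label{sec:barrier}

Think of each row $i$ as having an account with balance $s_i$. In every round we deposit the same amount in each account, and then set a price for withdrawals, which is higher when the balance is lower. Player~I plays in proportion to the prices. The oracle's answer is scaled to have total price $1$, rounded down, and withdrawn from the accounts. We will see that no account is ever emptied, so that no row collects much from the scaled columns.

Given $\varepsilon>0$, let $k=\lceil 5/\varepsilon\rceil$ and $T=nk^2$. Start with $s_i=T$ for $i=1,\ldots,n$, and carry out the following steps for $t=1,\ldots,T$.

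\begin{enumerate}
\item Set $g_i=s_i+k$ for all $i$, and $\Delta=\sum_i k/g_i^2$.
\item Set the prices $z_i=\dfrac{1}{g_i}+\dfrac{1}{\Delta g_i^2}$, and let $\bx^{(t)}$ be the mixed strategy proportional to them.
\item Obtain $j^{(t)}=j_\alpha(\bx^{(t)})$ from the oracle, and set $\lambda^{(t)}=1\big/\sum_i z_i\,C(i,j^{(t)})$.
\item For all $i$, set $b_i=\lfloor\lambda^{(t)}C(i,j^{(t)})\rfloor$ and replace $s_i$ by $s_i'=g_i-b_i$.
\end{enumerate}

Let $\Lambda=\sum_t\lambda^{(t)}$. The output $\hat{\by}$ for Player~II picks a round $t$ with probability $\lambda^{(t)}/\Lambda$ and plays $j^{(t)}$. The output $\hat{\bx}$ for Player~I is a query $\bx^{(t)}$ for which $C(\bx^{(t)},j^{(t)})$ is largest.

\begin{lemma}\label{lem:barrier}
Initially and after every round, the $s_i$ are positive integers with $\sum_i 1/s_i\le 1/k^2$.
\end{lemma}

\begin{proof}
Initially the sum is $n/T=1/k^2$. Suppose the claim holds when a round begins. Then the steps are well defined, $z_i>0$, $b_i\ge0$, and the choice of $\lambda^{(t)}$ gives $\sum_i z_ib_i\le1$. In particular $z_ib_i\le 1$ for each $i$. Since $z_ig_i^2=g_i+1/\Delta$,
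\[
z_i\,g_i\,s_i' \;=\; g_i(1-z_ib_i)+1/\Delta\;\ge\;1/\Delta .
\]
Hence the integer $s_i'$ is positive and $1/(g_is_i')\le\Delta z_i$. Using also $s_i\le g_i$, we get
\[
\sum_i\Big(\frac1{s_i'}-\frac1{g_i}\Big)
=\sum_i\frac{b_i}{g_is_i'}
\;\le\;\Delta\sum_i z_ib_i
\;\le\;\Delta
\;\le\;\sum_i\frac{k}{g_is_i}
=\sum_i\Big(\frac1{s_i}-\frac1{g_i}\Big).
\]
So $\sum_i1/s_i'\le\sum_i1/s_i$.
\end{proof}

The next theorem contains Theorem~2 of \citet{HLP}, which has the same two inequalities but lets the time for computing $\hat{\bx}$ depend polynomially on $\alpha$ as well.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$, the strategies $\hat{\bx}$ and $\hat{\by}$ satisfy
\[
C(\bx,\hat{\by})\le\alpha(1+\varepsilon)V^*
\qquad\text{and}\qquad
C(\hat{\bx},\by)\ge\frac{V^*}{\alpha(1+\varepsilon)}
\]
for all strategies $\bx$ of Player~I and $\by$ of Player~II. The algorithm makes $n\lceil5/\varepsilon\rceil^2$ oracle calls, and its running time is polynomial in $n$ and $1/\varepsilon$.
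\end{theorem}

\begin{proof}
Each account starts with $T$, receives $kT$ in deposits, and stays positive by Lemma~\ref{lem:barrier}. Its withdrawals therefore total less than $(k+1)T$. Rounding down loses less than $1$ per round, so for every row $i$,
\begin{equation}
\Lambda\,C(i,\hat{\by})=\sum_t\lambda^{(t)}C(i,j^{(t)})\le(k+2)T. \label{eq:upper}
\end{equation}
Let $v=\max_t C(\bx^{(t)},j^{(t)})$. In every round, the lemma gives $\sum_iz_i=\sum_i1/g_i+1/k\le(k+1)/k^2$, and Step~3 gives $1=\lambda^{(t)}C(\bx^{(t)},j^{(t)})\sum_iz_i$. Adding over the rounds,
\begin{equation}
T\le\Lambda\,v\,(k+1)/k^2. \label{eq:lower}
\end{equation}
As $(k+1)(k+2)/k^2\le1+5/k\le1+\varepsilon$, inequalities (\ref{eq:upper}) and (\ref{eq:lower}) show that $C(i,\hat{\by})\le(1+\varepsilon)v$ for every $i$. Now $v$ is the payoff of the oracle's answer to $\hat{\bx}$, so by (\ref{eq:oracle}),
\[
C(\bx,\hat{\by})\;\le\;(1+\varepsilon)v\;\le\;\alpha(1+\varepsilon)\,C(\hat{\bx},\by)\quad\text{for all }\bx,\by .
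\]
By (\ref{eq:value}), taking $\by=\by^*$ gives the first inequality of the theorem and taking $\bx=\bx^*$ gives the second.

Finally, a round consists of one oracle call, $n$ payoff evaluations and $O(n)$ arithmetic operations. It inherits only the balances, which are integers between $1$ and $(k+1)T$. So the sums, products and quotients formed in each round have polynomial length, as do the probabilities in the output, and the running time is polynomial even in exact rational arithmetic.
\end{proof}

The algorithm never uses the number $\alpha$. Its bound of $O(n/\varepsilon^2)$ rounds also saves a factor $\ln n$ over that of \citet{HLP}. For fixed $\alpha$ and $\varepsilon$, linear growth in $n$ cannot be avoided by any algorithm that builds Player~II's strategy from the oracle's answers. This follows from the example in their Proposition~1, which we restate below and check in the appendix.

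\begin{proposition}\label{prop:support}
In the $n\times n$ game with $C(i,i)=n$ and $C(i,j)=1$ for $i\ne j$, every $\beta$-optimal strategy of Player~II uses at least $n/(2\beta)$ columns.
\end{proposition}

\section{Application to Search Games}
\label{sec:app}

Theorem~\ref{thm:main} can be substituted wherever the multiplicative weights theorem of \citet{HLP} applies. We illustrate this with their game PREC. The Hider selects one of $n$ boxes, each with a positive opening cost. The Searcher opens the boxes in an order that respects a given partial order, and pays for every box up to and including the Hider's.

As those authors observe, if the costs are read as processing times and the hiding probabilities as weights, the expected payoff is the total weighted completion time of a schedule on one machine. \citet{CM} give a polynomial time algorithm that minimizes this quantity within a factor $2$ under arbitrary precedence constraints. Using it as the oracle in Theorem~\ref{thm:main} gives the following.

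\begin{theorem}
For every $\varepsilon>0$, strategies that are $2(1+\varepsilon)$-optimal for both players of PREC can be found in polynomial time with $n\lceil5/\varepsilon\rceil^2$ calls to the scheduling algorithm.
\end{theorem}

\section{Conclusion}

One invariant is enough to turn approximate best responses into approximately optimal strategies. Keeping $\sum_i1/s_i$ small keeps every balance positive, which limits what any row earns against the scaled columns. It also keeps the sum of the prices small, which ensures that each round gives its column enough weight. We have not tested the algorithm numerically, and it would be interesting to see how it compares with multiplicative weights in practice.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:support}}

The uniform strategy of Player~II concedes $(2n-1)/n$ to every row, so $V^*\le2$. A strategy that uses $m$ columns gives probability at least $1/m$ to some column $j$, and so concedes at least $n/m$ to row $j$. If the strategy is $\beta$-optimal, then $n/m\le2\beta$. \hfill$\Box$

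\end{document}
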